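\documentclass[reprint,amsmath,amssymb,aps]{revtex4-2}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Iin}{I_{\mathrm{in}}}
\newcommand{\Ilin}{I_{\mathrm{lin}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\MI}{\mathrm{MI}}
\newcommand{\En}{\mathcal{E}}

\begin{document}

\title{A hidden conformal symmetry makes the $1/n$ power-law code\\ exactly solvable and energy optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A power-law population code loses information to input noise and to neural noise, and in the Gaussian approximation the two errors add. That approximation is not controlled when the neural manifold is fractal. Here we show that, in every stimulus dimension, one fractal code can be solved exactly. Its covariance eigenvalues decay as $1/n$, and its noisy responses have a M\"obius symmetry. Under Cauchy input noise of any width, it transmits exactly the fraction $\min(s,1)$ of the Fisher information of its input, where $s$ is the signal-to-noise ratio of its first principal component. The sum of the two errors is thus replaced by their maximum, while the sum remains exact for linear decoders. We also prove that this code asymptotically minimizes, among all codes, the energy needed to transmit a given fraction of the Fisher information over a wide range of scales. For stimuli of dimension at least two, every optimal isotropic code distributes its energy as the $1/n$ law does.
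\end{abstract}

\maketitle

\section{Introduction}

The accuracy of a neural population is limited by noise in the neurons and by noise already present in their input \cite{Moreno,Kanitscheider}. How the two limits combine depends on the geometry of the code. In mouse visual cortex, the variance of the $n$th principal component decays as $n^{-\alpha}$. The exponent is near the border of differentiability $1+2/D$ for $D$-dimensional stimuli, and near $1$ for natural images \cite{Stringer}.

Tatsukawa and Teramae \cite{TT} modeled such a population by Fourier modes with power-law amplitudes. Linearizing in the noise, they related the response covariance to the susceptibility $\mu$, the derivative of the mean response with respect to the stimulus. Their Fisher information can be written as
\begin{equation}
\frac1I=\frac{\sigma_0^2}{|\mu|^2}+\frac1{\Iin},
\label{add}
\end{equation}
where $\sigma_0$ is the strength of the neural noise and $\Iin$ is the Fisher information of the input. From this they argued that an energy cost selects $\alpha=1+2/D$.

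On a fractal manifold, however, no input perturbation is small compared with all the wavelengths in the code. The true response distribution is a mixture spread along the manifold, which Ref.~\cite{TT} integrates numerically. Is there a power law for which the susceptibility determines the Fisher information exactly, at every noise strength? If so, what replaces Eq.~\eqref{add}?

Here we find such a law, with $\alpha=1$, for stimuli on the $D$-sphere and input noise of Cauchy type. For $D=1$ its tuning curves are those of Ref.~\cite{TT}. We prove that (i) the sum in Eq.~\eqref{add} is replaced by a maximum, (ii) Eq.~\eqref{add} is exact for the linear Fisher information, and (iii) no code transmits the same fraction of Fisher information across scales with asymptotically less energy. For $D\ge2$, optimality forces the $1/n$ law among isotropic codes.

The closest earlier results concern Gaussian multiplicative chaos, which turns out to describe the posterior distribution of this code. Our threshold is Kahane's critical point \cite{Kahane}, and the description of chaos by a randomly shifted Gaussian is due to Shamov \cite{Shamov}. Related thresholds occur in the inference of paths on trees and lattices \cite{Arias,McCulloch}. On the circle, Cao and Le Doussal \cite{Cao} computed the mean squared center of mass of the chaos by the replica method, and Chhaibi and Najnudel \cite{CN} obtained its law rigorously from orthogonal polynomials. The case $D=1$ of our Eq.~\eqref{chaos} follows from their theorem. Both methods are specific to the circle, and we know of no such formula for $D\ge2$. Our proof works in every dimension and does not use the theory of chaos.

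\section{Results}

\subsection{Power-law coding on the sphere}

Let the stimulus $\theta$ lie on the unit sphere $S^D\subset\mathbb R^{D+1}$, and let $\nu$ be the uniform probability measure. The neurons receive a noisy input $x\in S^D$ whose law $P_z$ has the spherical Cauchy density \cite{KM}
\begin{equation}
p_z(x)=\left(\frac{1-|z|^2}{|x-z|^2}\right)^{D},\qquad z=\tanh(t/2)\,\theta,
\label{cauchy}
\end{equation}
with respect to $\nu$. In stereographic coordinates centered at $\theta$, this noise has width $\sigma_1=e^{-t}$, and we call $t\ge0$ its scale. For $D=1$ it is additive Cauchy noise on the angle. The input carries the Fisher information matrix
\begin{equation}
\Iin(z)=\frac{4D^2}{(D+1)(1-|z|^2)^2}\,\mathbf 1
\end{equation}
about $z$. The tangential components refer to the stimulus and the radial component to the noise width.

A \emph{code} is any finite or countable family of tuning curves $f_i\in L^2(\nu)$. The responses are
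\begin{equation}
r_i=f_i(x)+\sigma_0\xi_i ,
\end{equation}
with independent standard Gaussian $\xi_i$. As in Ref.~\cite{TT}, the energy is $\En=\sum_i\int f_i^2\,d\nu$.

We write $I(z)$ for the exact Fisher information matrix of $r$ and $\mu=\partial\,\E_z[r]/\partial z$ for the susceptibility. The linear Fisher information is $\Ilin=\mu^\top\Sigma^{-1}\mu$, where $\Sigma$ is the covariance of $r$. Neither $\mu$ nor $\Sigma$ is linearized. For an infinite population, $I$ and $\Ilin$ are the limits of their values for the first $N$ neurons.

Let $Y_{\ell m}$, with $\ell\ge1$ and $1\le m\le d_\ell$, be real spherical harmonics, orthonormal in $L^2(\nu)$. We call a code \emph{isotropic} if $f_{\ell m}=\sqrt{\lambda_\ell}\,Y_{\ell m}$. Its signal covariance has eigenvalues $\lambda_\ell$ with multiplicities $d_\ell$. The \emph{conformal code} is the isotropic code with
\begin{equation}
\lambda_\ell=\lambda_1a_\ell,\qquad a_\ell=\frac{D!}{\ell(\ell+1)\cdots(\ell+D-1)} .
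\label{code}
\end{equation}
There are asymptotically $2\ell^D/D!$ harmonics of degree at most $\ell$. The $n$th eigenvalue is therefore asymptotic to $2\lambda_1/n$, whatever the dimension. We put
\begin{equation}
s=\lambda_1/\sigma_0^2 .
\end{equation}
For $D=1$ and $\lambda_1=1/2$ the tuning curves are $n^{-1/2}\cos n\phi$ and $n^{-1/2}\sin n\phi$, and $s=1/(2\sigma_0^2)$.

\subsection{Exact relation between susceptibility and Fisher information}

\begin{theorem}
\label{main}
For every $D\ge1$, $s>0$ and $|z|<1$, the conformal code satisfies
\begin{align}
I(z)&=\min(s,1)\,\Iin(z),\label{exact}\\
\Ilin(z)&=\frac{s}{1+s}\,\Iin(z),\label{linear}\\
\mu^\top\mu/\sigma_0^2&=s\,\Iin(z).\label{sus}
\end{align}
\end{theorem}

Along any direction of $z$, and in particular for the stimulus at a fixed noise width, we can eliminate $s$ to obtain
\begin{equation}
\frac1I=\max\left(\frac{\sigma_0^2}{|\mu|^2},\frac1{\Iin}\right),\quad
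\frac1{\Ilin}=\frac{\sigma_0^2}{|\mu|^2}+\frac1{\Iin}.
\label{max}
\end{equation}
Thus only one of the two error terms matters at a time. For $s\le1$, the population is exactly as informative as one that produces its mean response on every trial, corrupted by neural noise alone. For $s\ge1$, the neural noise costs nothing. The transition occurs when the variance of the first principal component equals the noise variance.

The proof has two parts. The first is a symmetry (Supplemental Material, Sec.~S1). Any smooth feature $h(x)$ of the input can be read out linearly from the conformal code, and the noise variance of that readout does not change when $h$ is composed with a M\"obius map. An affine recombination of the responses therefore reproduces the responses to a magnified input, with the same independent neural noise. M\"obius maps carry any Cauchy law to any other, so $I=\kappa_*\Iin$ with a constant $\kappa_*$ independent of $z$.

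The second part finds $\kappa_*$ from a sum rule. For any code, define the fraction of Fisher information transmitted at scale $t$ by
\begin{equation}
\kappa(t)=\int\frac{\operatorname{tr}I(z)}{\operatorname{tr}\Iin(z)}\,\nu(d\theta),
\quad z=\tanh(t/2)\,\theta .
\end{equation}
Let $F(t)$ be the mutual information between $r$ and a uniformly distributed $\theta$, when the input noise has scale $t$.

\begin{theorem}
\label{sumrule}
Every code satisfies
\begin{equation}
F(t)=D^2\int_0^t\kappa(u)\int_u^t\left(\frac{\sinh u}{\sinh v}\right)^{D}dv\,du .
\label{rule}
\end{equation}
Moreover, with $c_D=1+D^2/2$,
\begin{equation}
0\le D\int_0^t\kappa(u)\,du-F(t)\le c_D,\quad F(t)\le\frac{\En}{2\sigma_0^2}.
\label{budget}
\end{equation}
\end{theorem}

Equation~\eqref{rule}, proved in Sec.~S2, is a hyperbolic counterpart of de Bruijn's identity \cite{Stam}. Gaussian versions of that identity have been used to decompose neural information across noise scales \cite{Laquitaine}.

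For the conformal code, Theorem~\ref{sumrule} gives $F(t)=\kappa_*Dt+O(1)$. An estimate of $F$ to leading order at fine scales therefore fixes the Fisher information exactly at all scales. The capacity of the Gaussian channel gives $\kappa_*\le s$, and an explicit statistical test gives $\kappa_*\ge\min(s,1)$ (Secs.~S3 and S4).

The kink at $s=1$ is also present with Gaussian input noise. In the model of Ref.~\cite{TT} with $D=1$, $\alpha=1$ and $N\to\infty$,
\begin{equation}
c\,(1-s)_+\le\Iin-I\le c'(1-s)_+ .
\label{gauss}
\end{equation}
Here $\Iin$ is the Fisher information of the noisy angle modulo $2\pi$, and $c,c'>0$ depend only on the input noise strength (Sec.~S6).

\subsection{Linear and optimal decoders}

At $z=0$ the input is uniform and its score is proportional to $x$. Theorem~\ref{main} then gives the least error in decoding $x$ from a single response:
\begin{equation}
\min_{\hat x}\E|x-\hat x|^2=(1-s)_+ .
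\label{mmse}
\end{equation}
The best linear decoder has error $1/(1+s)$. Neither error depends on $D$. At $s=1$ the input can be recovered exactly, although a linear decoder misses half of its variance.

A leading-order calculation for $D=1$ and small $s$ illustrates where the extra information lies. The product of the complex mode $n+1$ with the conjugate of mode $n$ is tuned like the first harmonic, with signal-to-noise ratio $s^2/[n(n+1)]$. These terms sum to $s^2$ and cancel the second-order term of $s/(1+s)$.

The optimal decoder is an exponential nonlinearity followed by divisive normalization. For the code truncated to degrees $\ell\le K$, it returns the center of mass of
\begin{equation}
M_K(dy)=\exp\left(\frac{r\cdot f(y)-|f(y)|^2/2}{\sigma_0^2}\right)\nu(dy).
\end{equation}
If $r$ is pure neural noise, $M_K$ is the usual approximation to Gaussian multiplicative chaos with parameter $\gamma^2=2Ds$. Its total mass is the likelihood ratio of the true responses to pure noise. Equation~\eqref{mmse} is therefore equivalent to
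\begin{equation}
\lim_{K\to\infty}\E_{\mathrm{noise}}\frac{\left|\int y\,M_K(dy)\right|^2}{M_K(S^D)}
=\min\left(\frac{\gamma^2}{2D},1\right).
\label{chaos}
\end{equation}

\subsection{Energy-information trade-off over all codes}

Suppose that a population must work under input noise of any width between $1$ and $e^{-T}$. We call a code \emph{$(\epsilon,T)$-faithful} if $\kappa(t)\ge\epsilon$ for all $t\in[0,T]$. No power law, smoothness or symmetry is assumed.

\begin{theorem}
\label{optimal}
Fix $D\ge1$, $\sigma_0>0$ and $0<\epsilon<1$.

(a) Every $(\epsilon,T)$-faithful code has $\En\ge2\sigma_0^2(\epsilon DT-c_D)$.

(b) As $T\to\infty$, there are truncated conformal codes with
\begin{equation}
\En=2\sigma_0^2\epsilon DT+o(T)
\label{least}
\end{equation}
such that $I(z)\ge\epsilon\Iin(z)$ for every $\theta$ and every $t\le T$. In particular, they are $(\epsilon,T)$-faithful.

(c) Let $D\ge2$. Any family of $(\epsilon,T)$-faithful isotropic codes that attains Eq.~\eqref{least} satisfies, uniformly in $v\ge0$,
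\begin{equation}
\sum_{\ell\le e^v}d_\ell\lambda_\ell=2\sigma_0^2\epsilon D\min(v,T)+o(T).
\label{unique}
\end{equation}
\end{theorem}

The proof is in Sec.~S5. Equation~\eqref{unique} says that the energy in the first $n$ modes is $2\sigma_0^2\epsilon\log n+o(T)$, up to $n\approx e^{DT}$. This is the integrated form of the spectrum $2\sigma_0^2\epsilon/n$, so the trade-off determines both the exponent and the amplitude.

The fraction $\kappa$ averages over all $D+1$ components of $z$. If the fraction $\epsilon$ is required only for the $D$ stimulus components, then $\kappa\ge\epsilon D/(D+1)$. The conformal code is then asymptotically optimal to within a factor $1+1/D$.

\section{Discussion}

We have obtained the Fisher information of a fractal power-law code without a small-noise approximation. The additive formula of Ref.~\cite{TT} survives exactly as a statement about linear decoders, provided that $\mu$ is the derivative of the noise-averaged response. That susceptibility is finite although the manifold has no tangent. A nonlinear decoder gains up to a factor of two, and the gain is largest at the transition.

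Our optimality criterion differs from that of Ref.~\cite{TT}, which varies the exponent at fixed gain and fixed small input noise. We vary the whole code and require performance across many scales. This selects $\alpha=1$, the value reported for natural images. It does not explain the steeper spectra measured with low-dimensional stimuli \cite{Stringer}.

The closed formulas require spherical stimuli, Cauchy input noise and infinitely many neurons. Section~S3 shows that finite populations approach them over the scales they resolve, but gives no rate. We also claim the uniqueness in Theorem~\ref{optimal}(c) only for isotropic codes with $D\ge2$. Finite-size corrections near $s=1$, and a counterpart of Eq.~\eqref{max} for Poisson neurons, remain open.

\clearpage
\onecolumngrid
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

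\begin{center}
\textbf{\large Supplemental Material}
\end{center}

We rescale the responses so that $\sigma_0=1$. We write $\nu h=\int h\,d\nu$ and $P_zh=\int h\,dP_z$. When $x\sim P_z$, expectation is denoted by $\E_z$ and the law of $r$ by $Q_z$. Mutual information is denoted by $\MI$. Constants $C$, and those in $O(\cdot)$, never depend on $x$, $\theta$, $t$ or $T$.

\section{Derivation of the M\"obius symmetry of the responses}

\subsection{The score of an arbitrary code}

The M\"obius map
\begin{equation}
\psi_z(x)=\frac{1-|z|^2}{|x-z|^2}\,(x-z)-z
\label{psi}
\end{equation}
is a conformal diffeomorphism of $S^D$ that carries $P_z$ to $\nu$ \cite[Theorem 3]{KM}. Differentiating Eq.~\eqref{cauchy} gives
\begin{equation}
\nabla_z\log p_z(x)=\frac{2D}{1-|z|^2}\,\psi_z(x).
\label{score}
\end{equation}
For any code, $Q_z$ has the density $L_z(r)=\E_0[p_z(x)\mid r]$ with respect to $Q_0$. Locally in $z$ and uniformly in $x$, the function $p_z$ is bounded away from zero and has bounded $z$-derivatives of every order. We may therefore differentiate under the expectation. With $b=\E_z[\psi_z(x)\mid r]$, this gives
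\begin{equation}
\nabla_z\log L_z=\frac{2D}{1-|z|^2}\,b,\qquad I(z)=(D+1)\,\E_z[bb^\top]\,\Iin(z).
\label{b}
\end{equation}
Since $|\psi_z(x)|=1$,
\begin{equation}
\frac{\operatorname{tr}I(z)}{\operatorname{tr}\Iin(z)}=\E_z|b|^2=1-\min_\Phi\E_z|\psi_z(x)-\Phi(r)|^2\le1 .
\label{trace}
\end{equation}
By Jensen's inequality, discarding neurons can only decrease the matrix $I$. By martingale convergence, $I$ is the limit of its values for finite subpopulations. Finally, $\mu$ is the covariance of $r$ with the score \eqref{score}. Hence $\Ilin$ is given by Eq.~\eqref{b} with $b$ replaced by the $L^2$ projection of $\psi_z(x)$ onto the closed span of the constants and the $r_i$.

\subsection{Symmetry of the conformal code}

Let $\mathcal P$ be the operator that multiplies harmonics of degree $\ell$ by $\ell(\ell+1)\cdots(\ell+D-1)$. We use its classical conformal covariance \cite{Beckner,Branson}: for every smooth $h$ and every M\"obius map $\psi$ of $S^D$ with Jacobian $|\psi'|^D$,
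\[
\mathcal P(h\circ\psi)=|\psi'|^D\,(\mathcal Ph)\circ\psi .
\]
For $D=2$, this fact also underlies the M\"obius covariance of Liouville quantum gravity \cite{DKRV}.

Let $\mathcal H$ be the completion of the smooth functions modulo constants under $\langle g,h\rangle=\nu(g\,\mathcal Ph)/D!$, with norm $\|\cdot\|$. A change of variables shows that $h\mapsto h\circ\psi$ is unitary on $\mathcal H$. The functions $u_i=\sqrt{a_\ell}\,Y_{\ell m}$, where $i=(\ell,m)$, form an orthonormal basis, and the conformal code is $r_i=\sqrt s\,u_i(x)+\xi_i$. Define the linear readout
\begin{equation}
R(h)=\sum_i\langle h,u_i\rangle r_i=\sqrt s\,\bigl(h(x)-\nu h\bigr)+W(h),\qquad W(h)=\sum_i\langle h,u_i\rangle\xi_i .
\label{readout}
\end{equation}
The centered Gaussian variables $W(h)$ are independent of $x$ and have covariance $\langle g,h\rangle$. Since $a_\ell\le1$, we have $\nu((h-\nu h)^2)\le\|h\|^2$. Together with $p_z\le e^{Dt}$, this shows that the series converges in $L^2$ and that
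\begin{equation}
\E_zR(h)^2\le(1+se^{Dt})\,\|h\|^2 .
\label{cont}
\end{equation}

Fix $z$ and put
\begin{equation}
r_i'=R(u_i\circ\psi_z)+\sqrt s\,\nu(u_i\circ\psi_z)=\sqrt s\,u_i(\psi_z(x))+W(u_i\circ\psi_z).
\label{prime}
\end{equation}
The functions $u_i\circ\psi_z$ are orthonormal, so the noise terms are independent standard Gaussians. Thus \emph{the law of $(\psi_z(x),r')$ for $x\sim P_z$ equals the law of $(x,r)$ for $x\sim\nu$.}

The $u_i\circ\psi_z$ are also complete. By Eq.~\eqref{cont}, $r$ and $r'$ therefore have the same closed span together with the constants, and they generate the same $\sigma$-field up to null sets. It follows that the law of $b$ does not depend on $z$, and the same holds for its linear counterpart. The same argument with an orthogonal map in place of $\psi_z$ shows that these laws are rotation invariant. Hence
\begin{equation}
I(z)=\kappa_*\Iin(z),\qquad\kappa_*=1-\min_\Phi\E_0|x-\Phi(r)|^2 .
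\label{const}
\end{equation}

At $z=0$ the $r_i$ are uncorrelated, and only the responses $r_{1m}=\sqrt{s(D+1)}\,x_m+\xi_{1m}$ are correlated with $x$. They explain the fraction $s/(1+s)$ of its variance. This proves Eq.~\eqref{linear}.

\subsection{The susceptibility}

Let $e$ be a unit vector. Because $a_1=1$, we have $\langle g,e\cdot x\rangle=\nu(g\;e\cdot x)$ and $\|e\cdot x\|^2=1/(D+1)$. Taking $g=h\circ\psi_z^{-1}$ gives $\langle h,e\cdot\psi_z\rangle=P_z(h\;e\cdot\psi_z)$. By Eq.~\eqref{score}, the two sides of
\begin{equation}
\langle h,\log p_z\rangle=P_zh-\nu h
\label{kernel}
\end{equation}
then have the same $z$-gradient. Both vanish at $z=0$, so Eq.~\eqref{kernel} holds for every smooth $h$. In particular $\E_zr_i=\sqrt s\,\langle u_i,\log p_z\rangle$, and Parseval's identity gives
\[
|\mu e|^2=s\left(\frac{2D}{1-|z|^2}\right)^2\|e\cdot\psi_z\|^2=\frac{4D^2s}{(D+1)(1-|z|^2)^2}.
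\]
This proves Eq.~\eqref{sus}.

\section{Derivation of the sum rule}

Give the unit ball the hyperbolic metric $2|dz|/(1-|z|^2)$. Then $t$ is the distance from $0$ to $z$, and the Laplacian $\Delta$ has radial part $\partial_t^2+D\coth t\,\partial_t$. The function $p_z(x)$ is the Poisson kernel of $\Delta$, so it is harmonic in $z$. Hence $L_z$ is harmonic as well, and
\[
\Delta(L_z\log L_z)=L_z\,\frac{(1-|z|^2)^2}{4}\,|\nabla_z\log L_z|^2=D^2L_z|b|^2 .
\]
Integration against $Q_0$ gives $\Delta\,\KL(Q_z\|Q_0)=D^2\,\E_z|b|^2$.

The average of $p_z$ over $\theta$ is $1$, so the average of $Q_z$ is $Q_0$, and $F(t)$ is the average of $\KL(Q_z\|Q_0)$. Therefore
\[
F''+D\coth t\;F'=D^2\kappa,\qquad F(0)=F'(0)=0 .
\]
Multiplying by $\sinh^Dt$ and integrating twice gives Eq.~\eqref{rule}.

Let $w(u,t)$ be the weight of $\kappa(u)$ in Eq.~\eqref{rule}. For $u\le v$ we have $(1-e^{-2u})e^{u-v}\le\sinh u/\sinh v\le e^{u-v}$, and so
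\[
D\ge w(u,t)\ge D(1-e^{-2u})^D(1-e^{-D(t-u)})\ge D-D^2e^{-2u}-De^{-D(t-u)} .
\]
Since $0\le\kappa\le1$, integration gives the first part of Eq.~\eqref{budget}. For the second part, data processing gives $F(t)\le\MI(x;r)$, where $x$ is uniform. This is at most the mean divergence of the law of $r$ given $x$ from pure noise, which is $\En/2$. Theorem~\ref{sumrule} follows.

\section{Fisher information of the truncated code}

Fix $s$ and $\delta>0$. Let $I_K$ be the Fisher information of the conformal code restricted to $\ell\le K=\lceil e^{(1+\delta)T}\rceil$. We show that, as $T\to\infty$,
\begin{equation}
(\kappa_*-o(1))\,\Iin(z)\le I_K(z)\le\kappa_*\Iin(z)\qquad\text{uniformly in $\theta$ and $t\le T$.}
\label{trunc}
\end{equation}
The upper bound holds because neurons have been discarded. Given that bound, it suffices to prove the lower bound for the trace.

Let $\beta>0$. Bounded Lipschitz functions of finitely many responses are dense in $L^2(Q_0)$, so one of them satisfies $\E_0|x-\Phi(r)|^2\le1-\kappa_*+\beta$. By the symmetry,
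\[
\E_z|\psi_z(x)-\Phi(r')|^2\le1-\kappa_*+\beta\qquad\text{for every }z.
\]
Each of the finitely many $r_i'$ used by $\Phi$ is a constant plus $R(g)$, where $g=u_i\circ\psi_z$. Let $g^{>K}$ be the part of $g$ of degree greater than $K$. The readout $R(g-g^{>K})$ uses only the retained neurons. By Eq.~\eqref{trace}, it remains to show that $\E_zR(g^{>K})^2\to0$ uniformly.

On the sphere, $|x-z|\ge1-|z|\ge e^{-t}$. By Eq.~\eqref{psi}, the $x$-derivatives of $\psi_z$ of order $k\ge1$ are bounded by $C_k(1-|z|^2)|x-z|^{-1-k}\le2C_ke^{kt}$. The chain rule gives $|\Delta_S^jg|\le C_j'e^{2jt}$, where $\Delta_S$ is the spherical Laplacian. Its eigenvalue in degree $\ell$ has modulus at least $\ell^2$, and $1/a_\ell\le\ell^D$. For $4j\ge D$, Eq.~\eqref{cont} thus yields
\[
\E_zR(g^{>K})^2\le(1+se^{DT})\,K^{D-4j}\,\nu\bigl((\Delta_S^jg)^2\bigr)\le C_j''\exp\bigl[\bigl((2+\delta)D-4j\delta\bigr)T\bigr].
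\]
This tends to zero for a large fixed $j$. Since $\beta$ was arbitrary, Eq.~\eqref{trunc} follows.

The multiplicities are $d_\ell=(2\ell+D-1)(\ell+D-2)!/[\ell!\,(D-1)!]$, so the truncated code has energy
\begin{equation}
\En=s\sum_{\ell\le K}d_\ell a_\ell=sD\sum_{\ell\le K}\left(\frac1\ell+\frac1{\ell+D-1}\right)=2sD(1+\delta)T+O(1).
\label{energy}
\end{equation}

\section{Derivation of the transmitted fraction}

\subsection{Upper bound}

Apply Eq.~\eqref{budget} at $t=T$ to the truncated code. Equations~\eqref{trunc} and \eqref{energy} give $(\kappa_*-o(1))DT\le sD(1+\delta)T+O(1)$. Letting $T\to\infty$ and then $\delta\to0$ gives $\kappa_*\le s$. Equation~\eqref{trace} gives $\kappa_*\le1$.

\subsection{Lower bound}

We construct a test that separates $Q_z$ from $Q_0$. It imposes a barrier at every intermediate scale, a standard device for branching random walks and multiplicative chaos \cite{Berestycki}.

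Fix $\theta$ and define $\tau\ge0$ by $|x-\theta|=2e^{-\tau}$. Let $z_v=\tanh(v/2)\,\theta$ and $h_v=\log p_{z_v}$. From Eq.~\eqref{cauchy},
\[
p_{z_v}(x)=\bigl[e^{-v}(1-e^{-2\tau})+e^{v-2\tau}\bigr]^{-D}.
\]
The bracket lies between $\max(e^{-v},e^{v-2\tau})$ and twice that number. Hence, uniformly in $x$ and $v\ge0$,
\begin{equation}
h_v(x)=2D\min(v,\tau)-Dv+O(1).
\label{profile}
\end{equation}
For $j\ge0$ we also have
\begin{equation}
\nu(\tau\ge j)\le Ce^{-Dj},\qquad P_{z_t}(\tau\le t-j)\le Ce^{-Dj}.
\label{tails}
\end{equation}
The first bound is the volume of a cap. For the second, the first bound and Eq.~\eqref{profile} show that the shell $k\le\tau<k+1$ with $k\le t$ has $P_{z_t}$-mass at most $Ce^{D(k-t)}$, and we sum over $k$.

It follows that $\nu h_v=-Dv+O(1)$, and that $P_{z_t}h_v=Dv+O(1)$ for $v\le t$. Equation~\eqref{kernel} then gives $\langle h_v,h_t\rangle=2Dv+O(1)$ for $v\le t$. For integers $0\le j<t$, Eq.~\eqref{readout} becomes
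\begin{equation}
R(h_t-h_j)=2D\sqrt s\,\bigl[\min(t,\tau)-\min(j,\tau)\bigr]+O(1)+W_j ,
\label{test}
\end{equation}
where $W_j$ is a centered Gaussian, independent of $x$, with variance $\|h_t-h_j\|^2=2D(t-j)+O(1)$. Consider the event
\[
A=\bigl\{R(h_t-h_j)\ge2D\sqrt s\,(t-j)-t^{2/3}\ \text{ for all }j=0,\dots,t-1\bigr\}.
\]

Under $P_{z_t}$, the bracket in Eq.~\eqref{test} is at least $t-j-(t-\tau)_+$, and $(t-\tau)_+$ is bounded in probability by Eq.~\eqref{tails}. A union bound gives $\max_j|W_j|=O(\sqrt{t\log t})$ with probability tending to one. Thus $Q_{z_t}(A)\to1$ as $t\to\infty$.

Under $\nu$, condition on an input with $j\le\tau<j+1$, where $j<t$. Then $R(h_t-h_j)=W_j+O(1)$. Markov's inequality for $e^{\sqrt s\,W_j}$ bounds the conditional probability of $A$ by $\exp[-sD(t-j)+O(t^{2/3})]$. Including the event $\tau\ge t$ as the term $j=t$, we obtain
\[
Q_0(A)\le C\sum_{j=0}^te^{-Dj-sD(t-j)+O(t^{2/3})}\le e^{-\min(s,1)Dt+O(t^{2/3})}.
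\]
Data processing for the indicator of $A$ now gives
\[
\KL(Q_{z_t}\|Q_0)\ge Q_{z_t}(A)\log\frac1{Q_0(A)}-\log2\ge\bigl(\min(s,1)-o(1)\bigr)Dt ,
\]
uniformly in $\theta$. The average of the left side is $F(t)$, which is at most $\kappa_*Dt$ by Eq.~\eqref{budget}. Hence $\kappa_*\ge\min(s,1)$. With Eq.~\eqref{const}, this proves Eqs.~\eqref{exact} and \eqref{mmse} and completes the proof of Theorem~\ref{main}.

\section{Derivation of the least energy and the optimal spectrum}

Part (a) of Theorem~\ref{optimal} is Eq.~\eqref{budget} at $t=T$. For part (b), take $s=\epsilon+\delta<1$ in Sec.~S3. Since $\kappa_*=s$, Eq.~\eqref{trunc} gives $I_K\ge\epsilon\Iin$ at all scales $t\le T$ once $T$ is large. Letting $\delta$ tend to zero sufficiently slowly, Eq.~\eqref{energy} gives Eq.~\eqref{least}.

For part (c), define
\[
U(v)=\frac12\sum_{\ell>e^v}d_\ell\lambda_\ell,\qquad J(t)=\MI(x;r\mid\theta)=\MI(x;r)-F(t),
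\]
where $\theta$ is uniform and the input noise has scale $t$. We must show that $U(v)=\epsilon D(T-v)_++o(T)$. Since $F(T)\le\MI(x;r)\le\En/2$, faithfulness and Eqs.~\eqref{budget} and \eqref{least} give
\begin{equation}
J(t)=\epsilon D(T-t)+o(T)\qquad\text{uniformly in }t\in[0,T].
\label{J}
\end{equation}
We now bound $J$ from both sides in terms of $U$.

The addition theorem reads $\sum_mY_{\ell m}(x)Y_{\ell m}(y)=d_\ell G_\ell(x\cdot y)$, where $G_\ell$ is the Gegenbauer polynomial with $G_\ell(1)=1$. It satisfies $|G_\ell|\le1$ on $[-1,1]$ and
\begin{equation}
1-G_\ell(\cos\phi)\le\ell\phi,\qquad|G_\ell(\cos\phi)|\le C(\ell\sin\phi)^{-(D-1)/2}\qquad(0<\phi<\pi).
\label{gegen}
\end{equation}
The first bound is Bernstein's inequality for trigonometric polynomials, and the second follows from Theorem 7.32.2 of Ref.~\cite{Szego}. Put $q=\sqrt T$.

\subsection{The fine scales need enough energy}

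Let $m(\theta)$ be $f(\theta)$ with the degrees $\ell>e^{t-q}$ set to zero. Comparing the law of $r$ given $x$ with the Gaussian centered at $m(\theta)$ gives
\[
J(t)\le\tfrac12\E|f(x)-m(\theta)|^2=U(t-q)+\sum_{\ell\le e^{t-q}}d_\ell\lambda_\ell\,\E\bigl[1-G_\ell(x\cdot\theta)\bigr].
\]
By Eq.~\eqref{tails}, the angle between $x$ and $\theta$ is at most $\pi e^{-t+q/2}$, except with probability $O(e^{-q/2})$. By Eq.~\eqref{gegen}, the last sum is then $O(\En e^{-q/2})=o(1)$. Equation~\eqref{J} gives
\begin{equation}
U(v)\ge\epsilon D(T-v)-o(T)\qquad\text{uniformly in }v\ge0,
\label{Ulow}
\end{equation}
the range $v>T-q$ being trivial.

\subsection{The fine scales cannot have more}

The Gaussian likelihood ratio gives $J(t)=-\E\log Z$, where
\[
Z=\int\exp\Bigl[\xi\cdot\bigl(f(y)-f(x)\bigr)-\tfrac12|f(y)-f(x)|^2\Bigr]P_z(dy).
\]
Fix $x$ and $\theta$, and let $\phi$ be the angle between $x$ and $y$. Up to a null set, the sphere is partitioned into
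\[
A_0=\{\sin\phi>e^{-t-1}\},\qquad A_j=\{e^{-t-j-1}<\sin\phi\le e^{-t-j}\}\quad(j\ge1).
\]
Since $p_z\le e^{Dt}$, we have $P_z(A_j)\le Ce^{-Dj}$. Let $f^j$ be the part of $f$ with $\ell>e^{t+j+q}$, and put $U_j=U(t+j+q)$, so that $|f^j|^2=2U_j$ at every point. For $y\in A_j$, Eq.~\eqref{gegen} gives $|f^j(x)\cdot f^j(y)|\le C\En e^{-q/2}=o(1)$. This is the only place where $D\ge2$ is used.

Write the contribution of $A_j$ to $Z$ as $e^{-\xi\cdot f^j(x)}Z_j$. When $Z_j$ is averaged over $\xi$, the low degrees contribute a factor one, and
\[
\E_\xi Z_j=\int_{A_j}e^{-U_j+f^j(x)\cdot f^j(y)}P_z(dy)\le Ce^{-Dj-U_j}.
\]
The variables $\xi\cdot f^j(x)$ have the joint law of a Brownian motion at the times $2U_j\le\En$. Doob's inequality therefore gives $\E\sup_j|\xi\cdot f^j(x)|\le2\sqrt\En$. By Jensen's inequality,
\[
J(t)\ge-\log\sum_{j\ge0}e^{-Dj-U_j}-O(\sqrt T)\ge\min_{j\ge0}\,(Dj+U_j)-O(\sqrt T).
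\]
For the last step, the minimum is at most $\En/2$, there are $O(T)$ terms with $j\le\En$, and the other terms sum to $O(e^{-\En})$.

By Eq.~\eqref{J}, the minimizing $j$ satisfies $Dj+U_j\le\epsilon D(T-t)+o(T)$. Inserting Eq.~\eqref{Ulow} gives $(1-\epsilon)Dj\le o(T)$, uniformly in $t$. Since $U$ is nonincreasing, there is thus a $q'=o(T)$ with
\[
U(t+q')\le\epsilon D(T-t)+o(T)\qquad\text{uniformly in }t\in[0,T].
\]
For $v<q'$ we use $U(v)\le\En/2$, and for $v>T+q'$ we use monotonicity. Together with Eq.~\eqref{Ulow}, this gives $U(v)=\epsilon D(T-v)_++o(T)$ and proves Eq.~\eqref{unique}.

\section{The transition under Gaussian input noise}

Let $D=1$ and $x=(\cos\phi,\sin\phi)$. Let $\omega(\phi-\theta)$ be the wrapped Gaussian density with respect to $\nu$, and put $\chi=-\omega'/\omega$. The score of $r$ is the conditional mean of $\chi(\phi-\theta)$, so
\[
\Iin-I=\min_\Phi\E_0\Bigl[\omega(\phi-\theta)\bigl(\chi(\phi-\theta)-\Phi(r)\bigr)^2\Bigr],
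\]
where $\phi$ is uniform under $\E_0$. Since $\omega$ lies between two positive constants, this is within constant factors of
\[
V=\min_\Phi\E_0\bigl(\chi(\phi-\theta)-\Phi(r)\bigr)^2 .
\]
Extend $\chi(\phi-\theta)$ to a Lipschitz function of $x\in\mathbb R^2$ and evaluate it at the optimal estimate of $x$. Equation~\eqref{mmse} then gives $V\le C(1-s)_+$.

By rotation symmetry, $V$ does not depend on $\theta$. Averaging over $\theta$ and using Eq.~\eqref{mmse} for the terms $n=\pm1$, we find
\[
V=\sum_{n\in\mathbb Z}|\hat\chi_n|^2\,\E_0\bigl|e^{in\phi}-\E_0[e^{in\phi}\mid r]\bigr|^2\ge2|\hat\chi_1|^2(1-s)_+ ,
\]
where $\hat\chi_n$ are the Fourier coefficients of $\chi$. The function $\chi$ is odd and positive on $(0,\pi)$, so $\hat\chi_1\ne0$. This proves Eq.~\eqref{gauss}.

\end{document}
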